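\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem*{notation}{Notation}

\newcommand{\C}{\mathscr{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\disth}{d_{\mathrm{H}}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Lip}{\mathrm{Lip}}

\begin{document}

\title{\bf Sharp $\eps$-Distortion Complexity for Smooth Cantor Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $\eps$-distortion complexity of a compact set is the number of bits
that a program needs in order to draw it within Hausdorff distance $\eps$.
We find its largest possible order for Cantor sets of box counting
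dimension $D$ generated by iterated function systems on the line with
non-vanishing derivatives and disjoint images. In class $C^k$, with $k>1$
not an integer, this order is exactly $\eps^{-D/k}$, and it is attained in
every $C^k$ conjugacy class. For integer $k\ge2$ the complexity is
$o(\eps^{-D/k})$, and no better general bound holds. In the
Denjoy--Carleman class given by any log-convex sequence $(m_n)$, the
largest order is $\inf_n n^2(m_n/\eps)^{D/n}$. For the Gevrey class of
index $s\ge1$ this is $(\log\eps^{-1})^{2+D(s-1)}$. For non-integer $k>1$
we also obtain the sharp order for $C^k$ attractors in the open unit cube
of $\R^d$ whose box counting dimension exists and is less than $d$, with no
separation or conformality assumption.

\bigskip
\noindent{\bf keywords}: Kolmogorov complexity, iterated function system,
$C^k$ Cantor sets, Denjoy--Carleman classes, box counting dimension.
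\end{abstract}

\section{Introduction}

A computer picture of a fractal may contain a great many points and still
come from a short program. This is the case for the attractor of an
iterated function system (IFS), since one can store the maps instead of the
points. Bonanno, Chazottes and Collet \cite{BCC,BCC2} measured the possible
saving by the $\eps$-distortion complexity $\Delta(\C,\eps)$: the least
length of a program whose output is a finite set at Hausdorff distance less
than $\eps$ from $\C$.

For a $C^k$ Cantor set of box counting dimension $D$ they proved the upper
bound $const\times\eps^{-D/k-\delta}$, for every $\delta>0$. For each
$\delta>0$ they also used random scaling functions to produce $C^k$ Cantor
sets of dimension at most $D+\delta$ with the lower bound
$const\times\eps^{-D/k+\delta}$. For analytic IFS's they obtained the upper
bound $const\times(\log\eps^{-1})^2$, and Collet \cite{Collet} later showed
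that some analytic Cantor sets attain this order. In
\cite[Section 5.1]{Collet} he asked how to fill the gap between
$(\log\eps^{-1})^2$ and the powers of $\eps^{-1}$, suggesting
quasi-analytic maps. He also proposed extending the theory to higher
dimension.

In this article we first consider IFS's on the line with non-vanishing
derivatives and disjoint images. For non-integer $k>1$ we remove $\delta$
from the upper bound, from the lower bound and from the dimension.
Moreover, we can start from \emph{any} $C^k$ Cantor set: after a suitable
small random change of coordinates, its complexity is almost surely of
order $\eps^{-D/k}$ at all small scales. Integer $k$ behaves differently.
For $k\ge2$ the optimal general bound is $o(\eps^{-D/k})$, whereas for
$k=1$ even $O(\eps^{-D})$ can fail. Next we answer Collet's question by one
formula, which is sharp in every Denjoy--Carleman class with log-convex
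weight $(m_n)$, quasi-analytic or not. Finally we treat $C^k$ attractors in
$(0,1)^d$ whose box counting dimension exists and is less than $d$,
allowing overlaps and non-conformal maps. There we get the sharp order for
non-integer $k>1$, and the sharp exponent for integer $k\ge2$.

Several of our tools have a history. Coding differences of local polynomial
approximations, and packing with bump functions, go back to the work of
Kolmogorov and Tikhomirov on $\eps$-entropy \cite{KT}. The link between
entropy and the complexity of individual functions is studied in
\cite{Asarin}. For the entropy of classes of $C^\infty$ functions on an
interval see \cite{Belykh}, and for analytic functions on compact sets see
\cite{Zakh}. From \cite{BCC} we take the Borel--Cantelli argument and the
use of gaps to bound Hausdorff distances from below. Successive polynomial
perturbations of growing degree appear in \cite{Collet}. The main new
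ingredient is Lemma \ref{lem:block}, which stores $n^2$ bits in each piece
of a Cantor set at a given scale, with estimates that are uniform in $n$
and can be summed over all scales.

Section \ref{sec:results} contains the definitions and the statements, and
Section \ref{sec:proofs} the proofs.

\section{Definitions and results}\label{sec:results}

We fix a universal Turing machine. Logarithms are in base $2$.

\begin{defn}[\cite{BCC}]
For a non-empty compact set $\C\subset\R^d$ and $\eps>0$, the
$\eps$-distortion complexity $\Delta(\C,\eps)$ is the least length of a
binary program which outputs a finite set $F\subset\mathbb Q^d$ with
$\disth(F,\C)<\eps$. Here $\disth$ is the Hausdorff distance.
\end{defn}

\begin{notation}
The relation $f\preccurlyeq g$ means $f(\eps)=O(g(\eps))$ as $\eps\to0$,
and $f\asymp g$ means $f\preccurlyeq g\preccurlyeq f$. The letters $c,C$
denote positive constants which may change from line to line, and
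$\|\cdot\|$ is the supremum norm. We write $\C^r$ for the open
$r$-neighbourhood of $\C$, and $N(\C,r)$ for the least number of sets of
diameter at most $r$ that cover $\C$. For $0<r\le1$ we put
$$
S(\C,r):=\sum_{j\ge0:\ 2^{-j}\ge r}N(\C,2^{-j}).
$$
\end{notation}

When $r$ is halved, $N$ and $S$ grow by a factor bounded in terms of $d$.
The set $\C$ has box counting dimension $D$ if $N(\C,r)=r^{-D+o(1)}$. In
that case $S(\C,r)=r^{-D+o(1)}$ as well.

Let $A=[0,1]^d$. By an IFS we mean a finite family of maps
$\phi_i:A\to A$, $i\in\I$, with Lipschitz constants at most $\rho<1$. Its
attractor is the unique non-empty compact set such that
$\C=\bigcup_i\phi_i(\C)$.

For $k>1$, let $\Lambda^k$ be the class of maps whose derivatives of order
$\lceil k\rceil-1$ are H\"older continuous with exponent
$k+1-\lceil k\rceil\in(0,1]$. For non-integer $k$ we write
$C^k=\Lambda^k$. For integer $k$, the symbol $C^k$ has its usual meaning,
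so that $C^k\subset\Lambda^k=C^{k-1,1}$.

\begin{defn}
Let $\F$ be a class of $C^1$ maps. An $\F$ Cantor set is the attractor of
an IFS on $[0,1]$ made of at least two maps of class $\F$, with
non-vanishing derivatives and pairwise disjoint images.

Let $\C\subset A$ be the attractor of an IFS $\{\phi_i\}$ of class $\F$. A
random $\F$ deformation of $\C$ is a diffeomorphism $h=h_\xi$ of $A$ of
class $\F$, depending on a sequence $\xi$ of independent fair bits, such
that $\{h\circ\phi_i\circ h^{-1}\}$ is an IFS of class $\F$ for every
$\xi$.
\end{defn}

The attractor of the conjugated system is $h(\C)$. It has the same
dimension as $\C$, and it is an $\F$ Cantor set if $\C$ is one. All the
deformations below can be taken arbitrarily $C^1$-close to the identity.

We begin with the sharp form of \cite[Theorem 2.4]{BCC}.

\begin{thm}\label{thm:holder}
Let $k>1$ and let $\C$ be a $\Lambda^k$ Cantor set of box counting
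dimension $D$. Then
\begin{equation}\label{eq:up}
\Delta(\C,\eps)\preccurlyeq\eps^{-D/k}.
\end{equation}
Moreover, $\C$ has a random $\Lambda^k$ deformation $h$ such that, almost
surely,
\begin{equation}\label{eq:low}
\Delta(h(\C),\eps)\asymp\eps^{-D/k}.
\end{equation}
\end{thm}

\begin{remark}
Starting from affine Cantor sets, we obtain \eqref{eq:low} for every
prescribed $D\in(0,1)$. The scaling function is unchanged by a smooth
conjugacy, so the largest order occurs even with a constant scaling
function. In particular, the bi-Lipschitz invariance in
\cite[Remark 2.1]{BCC} requires a restriction on the map, such as
computability.
\end{remark}

The next theorem describes the classes $C^k$ for integer $k$.

\begin{thm}\label{thm:integer}
Let $k\ge2$ be an integer and let $\C$ be a $C^k$ Cantor set of box
counting dimension $D$. Then $\Delta(\C,\eps)=o(\eps^{-D/k})$. Moreover,
for every positive function $\tau$ with $\tau(\eps)\to0$ as $\eps\to0$, the
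set $\C$ has a random $C^k$ deformation $h$ such that, almost surely,
$$
\tau(\eps)\,\eps^{-D/k}\preccurlyeq\Delta(h(\C),\eps).
$$
In contrast, for every $D\in(0,1)$ there is a $C^1$ Cantor set $\C'$ of box
counting dimension $D$ with
$\eps^{-D}(\log\eps^{-1})^{D/2}\preccurlyeq\Delta(\C',\eps)$.
\end{thm}

We pass to infinite smoothness. A \emph{log-convex weight} is a positive
sequence $m=(m_n)_{n\ge0}$ with $m_0=m_1=1$ and
$m_n^2\le m_{n-1}m_{n+1}$. The Denjoy--Carleman class $\E_m$ consists of
the $f\in C^\infty([0,1])$ such that, for some $B\ge1$,
$$
\|f^{(n)}\|\le B^n\,n!\,m_n\qquad\text{for all }n\ge1 .
$$
We set
$$
\Phi_{m,D}(\eps):=\inf_{n\ge1}\ n^2\Big(\frac{m_n}{\eps}\Big)^{D/n}.
$$

\begin{thm}\label{thm:dc}
Let $m$ be a log-convex weight and let $\C$ be an $\E_m$ Cantor set of box
counting dimension $D$. Then
$$
\Delta(\C,\eps)\preccurlyeq\Phi_{m,D}(\eps).
$$
Moreover, $\C$ has a random $\E_m$ deformation $h$ such that, almost
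surely,
$$
\Delta(h(\C),\eps)\asymp\Phi_{m,D}(\eps).
$$
\end{thm}

\begin{remark}
In the following examples the infimum is attained, up to a constant factor,
at $n\asymp\log\eps^{-1}$.
\begin{center}
\upshape
\begin{tabular}{lll}
class & $m_n$ & order of $\Phi_{m,D}(\eps)$\\ \hline
analytic & $1$ & $(\log\eps^{-1})^2$\\
Denjoy (quasi-analytic) & $\prod_{j=1}^n\log(j+1)$ &
$(\log\eps^{-1})^2(\log\log\eps^{-1})^D$\\
Gevrey, index $s\ge1$ & $(n!)^{s-1}$ & $(\log\eps^{-1})^{2+D(s-1)}$
\end{tabular}
\end{center}
In the first row the order was known \cite{BCC,Collet}. What we add there
is that it occurs in every analytic conjugacy class.
\end{remark}

In the last result the maps need not be injective or conformal, and their
images may overlap.

\begin{thm}\label{thm:dim}
Let $d\ge1$, $k>1$, and let $\C$ be the attractor of a $C^k$ IFS on
$[0,1]^d$. Then
\begin{equation}\label{eq:upd}
\Delta(\C,\eps)\preccurlyeq S(\C,\eps^{1/k}).
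\end{equation}
Assume in addition that $\C\subset(0,1)^d$ and that $\C$ has a box counting
dimension $D<d$. Then $\C$ has a random $C^k$ deformation $h$ such that,
almost surely, $\Delta(h(\C),\eps)=\eps^{-D/k+o(1)}$ and, if $k$ is not an
integer,
\begin{equation}\label{eq:lowd}
\Delta(h(\C),\eps)\asymp S(\C,\eps^{1/k}).
\end{equation}
\end{thm}

\begin{remark}
If $N(\C,r)\asymp r^{-D}$ with $D>0$, the order in \eqref{eq:lowd} is
$\eps^{-D/k}$. The condition $D<d$ cannot be dropped. Indeed $[1/4,3/4]$ is
the attractor of two affine maps, and all its deformations are intervals,
whose complexity is $O(\log\eps^{-1})$.
\end{remark}

\section{Proofs}\label{sec:proofs}

All the upper bounds come from the first lemma below, and all the lower
bounds use the second one.

Let $k\ge1$ and $M>0$. We call $f:A\to\R$ \emph{$(k,M)$-regular} if
$\|f\|\le M$ and, on each dyadic cube of side $s$, the function $f$ is
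within $Ms^k$ of a polynomial of degree less than $\lceil k\rceil$. For
vector-valued maps we require this of each coordinate. By Taylor's formula,
every $\Lambda^k$ map is $(k,M)$-regular for some $M$.

\begin{lemma}\label{lem:code}
Let $\C$ be the attractor of an IFS $\{\phi_i\}$ on $A$. Let $Q=(Q_i)$ be
polynomial maps with rational coefficients such that each $\phi_i-Q_i$ is
$(k,M)$-regular. Then, for $0<\eps\le\min(M,1/2)$,
$$
\Delta(\C,\eps)\le C\,k^{d+1}\,S\big(\C,(\eps/M)^{1/k}\big)
+C\log\eps^{-1}+C_Q,
$$
where $C$ depends only on $d,\rho,\#\I$, and $C_Q$ only on $Q$.
\end{lemma}

\begin{proof}
Put $r=(\eps/M)^{1/k}$ and $n=\lceil k\rceil$. A finite tree of closed
dyadic cubes rooted at $A$ can be written with $2^d$ bits per cube. If
$r<\eps$, we write the tree of cubes that meet $\C$, down to the first
generation of diameter less than $\eps$, and output the centres of the last
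cubes. This takes at most $CS(\C,\eps)\le CS(\C,r)$ bits. From now on we
assume $r\ge\eps$.

Let $M_j=M2^{-jk}$, and let $J\ge1$ be the first index with
$M_J\le(1-\rho)\eps/(8\sqrt d)$. Since $k\ge1$, we have
$2^{-J}\ge cr\ge c\eps$. For $0\le j\le J$, let $\mathcal T_j$ be the set
of dyadic subcubes of $A$ of side $2^{-j}$ that meet $\C^\eps$. Then
$\#\mathcal T_j\le CN(\C,2^{-j})$, so these cubes form a tree with at most
$CS(\C,r)$ vertices.

Let $f$ be a coordinate of some $\phi_i-Q_i$. Let $q_j$ be the power of $2$
in the interval $(M_j/(2n^d),M_j/n^d]$. For $R\in\mathcal T_j$, take a
polynomial of degree less than $n$ within $M_j$ of $f$ on $R$. Write it in
the rescaled coordinates that identify $R$ with $[0,1]^d$, and round its
coefficients to multiples of $q_j$. The resulting polynomial $P_R$
satisfies $|f-P_R|\le2M_j$ on $R$. If $R'$ is the parent of $R$, then
$$
|P_R-P_{R'}|\le2^{k+2}M_j\qquad\text{on }R.
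$$
This also holds at the root if we set $P_{R'}=0$ there.

The coefficients of a polynomial of degree less than $n$ are at most $C^n$
times its supremum on $[0,1]^d$, as one sees by Lagrange interpolation at
equally spaced nodes in each variable. Hence, in the coordinates of $R$,
each coefficient of $P_R$ is within $C^nq_j$ of the corresponding
coefficient of $P_{R'}$. Once $P_{R'}$ and $q_j$ are known, $P_R$ is
therefore specified by $Cn^{d+1}$ bits. The number $q_J$ takes
$C(n+\log\eps^{-1})$ bits, and each ratio $q_{j-1}/q_j$ takes $Cn$ bits. So
all these data, together with $n$ and $Q$, fit within the stated bound.

For a rational point $x\in A$ lying in a cube of $\mathcal T_J$, let $R$ be
the first such cube. Add to $Q_i(x)$ the vector of the values $P_R(x)$, and
let $\tilde\phi_i(x)$ be the point of $A$ nearest to the result. Then
$|\tilde\phi_i(x)-\phi_i(x)|\le(1-\rho)\eps/4$.

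Choose $x_0\in\C$ and a dyadic point $\tilde x_0\in A$ within $\eps/4$ of
it, at a cost of $C\log\eps^{-1}$ bits. By induction on $p$, the point
$\tilde\phi_{i_p}\circ\dots\circ\tilde\phi_{i_1}(\tilde x_0)$ is well
defined and lies within $\eps/4$ of
$\phi_{i_p}\circ\dots\circ\phi_{i_1}(x_0)\in\C$. The latter points are
$\rho^p\sqrt d$-dense in $\C$. The program outputs the former points for
all words of length $p$, where $p\le C\log\eps^{-1}$ is chosen with
$\rho^p\sqrt d<\eps/2$.
\end{proof}

The next statement is a variant of \cite[Lemma 3.2]{BCC}.

\begin{lemma}\label{lem:count}
Let $\C_\xi$ be a compact set depending measurably on a sequence $\xi$ of
independent fair bits. Let $(\eps_\alpha,b_\alpha)$ be a countable family
with $\sum_\alpha2^{-b_\alpha/2}<\infty$. Assume that for each $\alpha$
there is a set of $b_\alpha$ positions such that
$\disth(\C_\xi,\C_{\xi'})\ge2\eps_\alpha$ whenever $\xi\ne\xi'$ agree
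outside these positions. Then, almost surely,
$\Delta(\C_\xi,\eps_\alpha)\ge b_\alpha/2$ for all but finitely many
$\alpha$.
\end{lemma}

\begin{proof}
Fix the bits outside the given positions. The output of a program is at
distance less than $\eps_\alpha$ from at most one of the $2^{b_\alpha}$
remaining sets. There are fewer than $2^{1+b_\alpha/2}$ programs shorter
than $b_\alpha/2$. So the inequality fails with probability at most
$2^{1-b_\alpha/2}$, and the Borel--Cantelli lemma applies.
\end{proof}

In our applications $\C_\xi=h_\xi(\C)$ depends continuously on $\xi$. We
shall always have $\Lip(h-\id)\le C\eta$, where $\eta\in(0,1)$ is a free
parameter. We take $\eta$ so small that $h$ is a diffeomorphism and the
maps $h\circ\phi_i\circ h^{-1}$ are contractions. They stay in the required
class, because $C^k$ and $\Lambda^k$ are stable under composition and under
inversion of diffeomorphisms. For $\E_m$ this is recalled in
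Subsection~\ref{sec:dc}.

\subsection{Proof of Theorem \ref{thm:holder}}

{\bf Preliminaries.} We use the following standard consequence of bounded
distortion \cite{Bedford,PU}. If $k>1$, a $\Lambda^k$ Cantor set $\C$ has a
box counting dimension $D\in(0,1)$ and carries a probability measure $\mu$
such that
\begin{equation}\label{eq:ahlfors}
cr^D\le\mu(B(x,r))\le Cr^D\qquad(x\in\C,\ 0<r\le1).
\end{equation}
Balls are open. With a larger $C$, the upper estimate holds for all centres
and radii. It follows that $N(\C,r)\asymp S(\C,r)\asymp r^{-D}$. We need
two further consequences.

\begin{itemize}
\item[(G1)] There is $L\ge3$ such that, for all $r>0$, every connected
component of $\C^r$ has length at most $Lr$.
\item[(G2)] There is $\kappa\in(0,1]$ such that
$\sup_{\C\cap B(x,r)}|P|\ge(\kappa r)^p$ for all $x\in\C$, all $0<r\le1$,
and all monic polynomials $P$ of any degree $p$.
\end{itemize}

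Property (G1) is clear for $r>1$. Let $r\le1$ and let $U$ be a component,
of length $\ell\ge2r$. By \eqref{eq:ahlfors} and Fubini's theorem,
$$
c\,\ell\,r^D\le\int_U\mu(B(x,2r))\,dx\le Cr\ell^D .
$$
As $D<1$, this bounds $\ell/r$.

For (G2), let $\mu'$ be the normalised restriction of $\mu$ to $B(x,r)$.
For every $z\in\mathbb C$ we have $\mu'\{y:|y-z|<tr\}\le Ct^D$, whence
$$
\int\ln\frac{|y-z|}{r}\,d\mu'(y)\ge-\int_0^1Ct^{D-1}\,dt=:\ln\kappa .
$$
Summing over the roots $z$ of $P$ gives (G2).

The following lemma uses only (G1).

\begin{lemma}\label{lem:haus}
Let $h,\tilde h:\R\to\R$ be such that $h-\id$ and $\tilde h-\id$ have
Lipschitz constants at most $1/(4L)$. Then
$$
\disth(h(\C),\tilde h(\C))\ge\tfrac12\max_{\C}|\tilde h-h| .
$$
\end{lemma}

\begin{proof}
Call the maximum $s$ and assume $s>0$. Exchanging the maps if necessary, we
have $\tilde h(x)-h(x)=s$ for some $x\in\C$. Let $y$ be the largest point
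of $\C$ in the component of $\C^s$ that contains $x$. Since $|y-x|\le Ls$,
we get $\tilde h(y)-h(y)\in[s/2,s]$. The interval $(y,y+2s)$ misses $\C$,
and $h$ increases with slope at least $3/4$. So $(h(y),h(y)+3s/2)$ misses
$h(\C)$, and $\tilde h(y)$ is at distance at least $s/2$ from $h(\C)$.
\end{proof}

We now build the blocks from which the deformations are made. Call a
component of $\C^r$ \emph{inner} if it is neither the leftmost nor the
rightmost one, and let $\nu(r)$ be the number of inner components. By (G1),
$N(\C,r)\le(L+1)(\nu(r)+2)$. Hence there is $r_*\in(0,1]$ such that
\begin{equation}\label{eq:nu}
\nu(r)\ge cN(\C,r)\qquad(0<r\le r_*).
\end{equation}
Let $\gamma_\sigma$ be the centred Gaussian density of variance $\sigma^2$,
with $\gamma_0$ the Dirac mass at $0$. To keep $0$ and $1$ fixed we use the
operator
$$
\Pi f(x):=f(x)-(1-x)f(0)-xf(1),
$$
which satisfies $\Lip(\Pi f)\le2\,\Lip(f)$.

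\begin{lemma}\label{lem:block}
There are constants $E,W\ge4$, depending only on $L$ and $\kappa$, with the
following property. For every integer $n\ge1$ and every $0<r\le1$ there are
functions $f^\zeta_{n,r}\in C^n(\R)$, indexed by the strings $\zeta$ of
$n^2\nu(r)$ bits, such that:
\begin{itemize}
\item[(a)] $\|(f^\zeta_{n,r})^{(p)}\|\le E^n(4n/r)^p$ for $0\le p\le n$;
\item[(b)] $(f^\zeta_{n,r})^{(n)}$ vanishes outside
$\{x:r/2\le d(x,\C)\le3r/2\}$;
\item[(c)] if $\zeta\ne\zeta'$ and $0\le\sigma\le r/(W\sqrt n)$, then
$$
\max_{\C}\big|\Pi\big((f^\zeta_{n,r}-f^{\zeta'}_{n,r})*\gamma_\sigma\big)\big|
\ge\tfrac12 .
$$
\end{itemize}
For $n=1$ the conclusion holds under (G1) alone, with $\kappa=1$.
\end{lemma}

\begin{proof}
In each inner component $U$ choose a point $x_U\in\C$. Read $\zeta$ as a
list of integers $0\le\zeta_{U,p}<2^n$, for $0\le p<n$. Define
$$
G_\zeta(x)=\sum_{p=0}^{n-1}\zeta_{U,p}\Big(\frac{x-x_U}{\kappa r}\Big)^p
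\qquad(x\in U),
$$
and $G_\zeta=0$ outside the inner components. Put $E=4L/\kappa$. By (G1),
any polynomial $P$ of the above form, with coefficients of modulus at most
$2^n$, satisfies
\begin{equation}\label{eq:growth}
|P(x+t)|\le n2^n\Big(\frac{L+|t|/r}{\kappa}\Big)^n\le E^ne^{n|t|/r}
\qquad(x\in U,\ t\in\R).
\end{equation}

We smooth $G_\zeta$ by repeated averaging, as in \cite[Section 1.3]{Horm}.
Let $\beta$ be the convolution of $n+1$ copies of the uniform probability
density on $[-r/(4n),r/(4n)]$. It is supported in $[-r/2,r/2]$. Set
$f^\zeta_{n,r}=G_\zeta*\beta$. This function is $C^n$. Each derivative
turns one average into a difference quotient, which costs a factor at most
$4n/r$. This gives (a). Near a point with $d(x,\C)<r/2$ the function is a
polynomial of degree less than $n$, and near a point with $d(x,\C)>3r/2$ it
is zero. This gives (b).

For (c), put $K=\beta*\gamma_\sigma$ and choose $W\ge4$ with
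$Ee^{(3-W)/2}\le1/16$. Suppose that a function $R$ vanishes on $(x-r,x+r)$
and that $|R(x+t)|\le2E^ne^{n|t|/r}$ for all $t$. Then, for all $t$,
$$
|R(x+t)|\le2E^ne^{-(W-1)n}e^{Wn|t|/r}.
$$
The support of $\beta$ and the Gaussian moment generating function give
$$
\int e^{Wn|t|/r}K(t)\,dt\le e^{Wn/2}\cdot2e^{W^2n^2\sigma^2/(2r^2)}
\le2e^{(W+1)n/2}.
$$
Consequently
\begin{equation}\label{eq:tail}
|R*K(x)|\le4\big(Ee^{(3-W)/2}\big)^n\le\tfrac14 .
\end{equation}

Let $G=G_\zeta-G_{\zeta'}$, so that $\|G\|\le E^n$ by \eqref{eq:growth}. On
some inner component $U$, the function $G$ is a non-zero polynomial $P$. If
$p$ is its degree, its leading coefficient has modulus at least
$(\kappa r)^{-p}$. The function $P*K$ is a polynomial with the same leading
term. Since $B(x_U,r)\subset U$, property (G2) gives $x\in\C\cap U$ with
$|P*K(x)|\ge1$. For $n=1$ this is immediate without (G2).

By \eqref{eq:growth}, we may apply \eqref{eq:tail} to $R=G-P$ at this
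point. Thus $|G*K(x)|\ge3/4$. As only inner components are used, $G$
vanishes on $(-r,r)$ and on $(1-r,1+r)$. So \eqref{eq:tail} with $R=G$
shows that $|G*K|\le1/4$ at $0$ and at $1$. Therefore
$|\Pi(G*K)(x)|\ge1/2$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:holder}.} The bound \eqref{eq:up}
follows from Lemma \ref{lem:code} with $Q=0$, because
$S(\C,r)\asymp r^{-D}$.

For the lower bound we include an extra sequence, which will serve in the
next subsection. Let $(t_j)$ be non-increasing with values in $(0,1]$. Put
$n=\lceil k\rceil$ and $r_j=4^{-j}$. Cut $\xi$ into consecutive strings
$\zeta_j$ of length $b_j=n^2\nu(r_j)$, and define
\begin{equation}\label{eq:h}
g_j=t_j\,r_j^k\,f^{\zeta_j}_{n,r_j},\qquad g=\sum_{j\ge1}g_j,\qquad
h=\id+\eta\,\Pi g .
\end{equation}
By Lemma \ref{lem:block}(a), $\|g_j^{(p)}\|\le Ct_jr_j^{k-p}$ for
$p\le n$. So the series converges in $C^{n-1}$. If $k$ is not an integer,
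then
\begin{equation}\label{eq:lacunary}
|g^{(n-1)}(x)-g^{(n-1)}(y)|
\le C\sum_j\min\big(r_j^{k-n+1},\,|x-y|\,r_j^{k-n}\big)
\le C|x-y|^{k-n+1}.
\end{equation}
If $k=n$, the functions $g_j^{(n)}$ have disjoint supports by
Lemma \ref{lem:block}(b). Their partial sums are thus uniformly bounded,
and $g^{(n-1)}$ is Lipschitz. If in addition $t_j\to0$, these partial sums
converge uniformly and $g\in C^n$. In all cases $g\in\Lambda^k$ and
$\Lip(g)\le C$, uniformly in $\xi$. For small $\eta$, the restriction of
$h$ to $[0,1]$ is therefore a random deformation, and Lemma \ref{lem:haus}
applies.

Suppose that $\xi\ne\xi'$ differ only in $\zeta_j$. Lemma
\ref{lem:block}(c) with $\sigma=0$ and Lemma \ref{lem:haus} give
$$
\disth(h_\xi(\C),h_{\xi'}(\C))\ge2\eps_j,\qquad
\eps_j:=\eta\,t_jr_j^k/8 .
$$
We apply Lemma \ref{lem:count}, then \eqref{eq:nu} and the monotonicity of
$\Delta$ in $\eps$. Almost surely, for all large $j$,
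\begin{equation}\label{eq:general}
\Delta(h(\C),\eps)\ge cN(\C,r_j)\qquad(\eps_{j+1}<\eps\le\eps_j).
\end{equation}
In this range $r_j^{-k}\ge c\,t_{j+1}/\eps$, so
\begin{equation}\label{eq:general2}
\Delta(h(\C),\eps)\ge c\,(t_{j+1}/\eps)^{D/k}.
\end{equation}
Taking $t_j=1$, and applying \eqref{eq:up} to $h(\C)$, we obtain
\eqref{eq:low}. \qed

\subsection{Proof of Theorem \ref{thm:integer}}

Let $k\ge2$ be an integer and let $M>0$. Polynomials with rational
coefficients are dense in $C^k([0,1])$, so we can choose $Q_i$ such that
$\phi_i-Q_i$ is $(k,M)$-regular. By Lemma \ref{lem:code},
$$
\limsup_{\eps\to0}\ \eps^{D/k}\Delta(\C,\eps)\le Ck^2M^{D/k},
$$
with $C$ independent of $M$. Letting $M\to0$ proves the first assertion.

For the second, use \eqref{eq:h} with $t_j$ decreasing to $0$ so slowly
that $t_{j+1}^{D/k}\ge\sup_{\eps\le r_j}\tau(\eps)$ for large $j$. Then $h$
is $C^k$. Since $\eps_j\le r_j$, the assertion follows from
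\eqref{eq:general2}.

It remains to treat $k=1$. Put $\lambda=2^{-1/D}<1/2$ and
$\ell_j=\lambda^j(1+\delta j)$, with $\delta>0$ small. Let $\C$ be the
central Cantor set whose $2^j$ intervals of generation $j\ge0$ have length
$\ell_j$. The central gap of such an interval has length
$$
a_j=\ell_j-2\ell_{j+1}
=\lambda^j\big((1-2\lambda)(1+\delta j)-2\lambda\delta\big).
$$
For small $\delta$ we have $a_j\ge c\ell_j$ and
$a_{j+1}=\lambda(1+e_j)a_j$, where $0<e_j\le1/2$ and $e_j\to0$.

Let $w=\lambda$ on $\C$. On each gap of generation $j$, let $w$ be
$\lambda$ plus the tent function of height $2\lambda e_j$. Then $w$ is
continuous and $\lambda\le w\le2\lambda<1$. The map $\phi_0(x)=\int_0^xw$
sends each gap of generation $j$ to an interval of length $a_{j+1}$. Since
$\C$ has zero Lebesgue measure, it follows that
$\phi_0(\C)=\C\cap[0,\ell_1]$. So $\C$ is a $C^1$ Cantor set, generated by
$\phi_0$ and $\phi_0+1-\ell_1$.

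For $\ell_{j+1}<r\le\ell_j$ we have $N(\C,r)\asymp2^j$, that is,
$$
N(\C,r)\asymp(r^{-1}\log r^{-1})^D.
$$
In particular $\C$ has dimension $D$. Property (G1) holds too. Indeed, if
$j$ is the first index with $a_j<2r$, the components of $\C^r$ have length
at most $\ell_j+2r\le Cr$.

We may thus use \eqref{eq:h} with $k=n=1$ and $t_j=j^{-1/2}$. As the $g_j'$
have disjoint supports, $g$ is $C^1$ with $\Lip(g)\le C$, and the proof of
\eqref{eq:general} is unchanged. For $\eps_{j+1}<\eps\le\eps_j$ we have
$r_j\asymp j^{1/2}\eps$ and $j\asymp\log\eps^{-1}$. Hence, almost surely,
$\C'=h(\C)$ satisfies, for small $\eps$,
$$
\Delta(\C',\eps)\ge c\,(j/r_j)^D\ge c\,\eps^{-D}(\log\eps^{-1})^{D/2}.
$$
This completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:dc}}\label{sec:dc}

{\bf Preliminaries.} Put $s_n=m_{n-1}/m_n$. This sequence is non-increasing
and $s_1=1$. Hence $m_n\ge1$, and
\begin{equation}\label{eq:weights}
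m_ns_n^{\,n-p}\le m_p\quad(0\le p\le n),\qquad
m_ns_{n+1}^{\,n-p}\le m_p\quad(p\ge n).
\end{equation}

We recall the classical proof that $\E_m$ is stable under composition and
inversion. A function $f$ belongs to $\E_m$ if and only if the series
$\hat f(t)=\sum_{p\ge1}\|f^{(p)}\|\,t^p/(p!\,m_p)$ has a positive radius of
convergence. The sequence $j\mapsto\log m_{j+1}$ is convex and vanishes at
$0$, so it is superadditive. Thus
$m_qm_{p_1}\cdots m_{p_q}\le m_{p_1+\dots+p_q}$ when all $p_i\ge1$. By
Fa\`a di Bruno's formula, $\widehat{f\circ g}$ is then dominated
coefficientwise by $\hat f\circ\hat g$. Now let $g=f^{-1}$ with
$|f'|\ge1/B$, and let $\hat f_2$ be $\hat f$ without its linear term. The
same formula, applied to $f\circ g=\id$, shows inductively that $\hat g$ is
dominated by the formal solution of $y=Bt+B\hat f_2(y)$, $y(0)=0$. This
solution converges by the analytic implicit function theorem.

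\medskip
\noindent{\bf Proof of Theorem \ref{thm:dc}.} We start with the upper
bound. By Taylor's formula there is $B\ge1$ such that the $\phi_i$ are
$(n,B^nm_n)$-regular for every $n\ge1$. Put $r=B^{-1}(\eps/m_n)^{1/n}$.
Then $\log\eps^{-1}\le n\log r^{-1}\le Cnr^{-D}$. So Lemma \ref{lem:code}
gives, for $\eps\le1/2$,
$$
\Delta(\C,\eps)\le Cn^2r^{-D}=CB^Dn^2(m_n/\eps)^{D/n}.
$$
The constant does not depend on $n$, and we take the infimum over $n$.

We now construct the deformation. For $n\ge1$ let
$$
V_n=\{4^{-i}s_n:\ i=0,1,\dots\}\cap[s_{n+1},s_n].
$$
This set is finite and non-empty. Cut $\xi$ into strings $\zeta_{n,u}$ of
length $b_{n,u}=n^2\nu(r_*u)$, for $n\ge1$ and $u\in V_n$. Put
$\theta=1/(2eE)$ and $\sigma_n=r_*s_{n+1}/(W\sqrt n)$, and define
$$
F_n=m_n\sum_{u\in V_n}u^nf^{\zeta_{n,u}}_{n,\,r_*u},\qquad
g=\sum_{n\ge1}\theta^n\,F_n*\gamma_{\sigma_n},\qquad h=\id+\eta\,\Pi g .
$$

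Let us check that $g\in\E_m$. For $p\le n$ we claim that
\begin{equation}\label{eq:Fn}
\|F_n^{(p)}\|\le2E^n(4n/r_*)^p\,m_ns_n^{\,n-p}\le2E^n(Wn/r_*)^p\,m_p .
\end{equation}
For $p<n$ the first inequality follows from Lemma \ref{lem:block}(a) by
summing a geometric series. For $p=n$ it follows from (a) and (b), since
the terms of $F_n^{(n)}$ have disjoint supports. The second inequality
comes from \eqref{eq:weights}. Convolution with $\gamma_{\sigma_n}$
preserves these bounds.

For $p=n+q$ with $q\ge1$, we put $q$ derivatives on the Gaussian. The monic
Hermite polynomial of degree $q$ has norm $\sqrt{q!}$ in $L^2(\gamma_1)$,
so $\|\gamma_\sigma^{(q)}\|_{L^1}\le\sigma^{-q}\sqrt{q!}$. By
\eqref{eq:Fn} and \eqref{eq:weights},
$$
\|(F_n*\gamma_{\sigma_n})^{(p)}\|
\le2E^n\Big(\frac{Wn}{r_*}\Big)^nm_n
\Big(\frac{W\sqrt{nq}}{r_*s_{n+1}}\Big)^q
\le2E^n\Big(\frac{Wp}{r_*}\Big)^pm_p .
$$
Since $\max(n,p)^p\le e^{n+p}p!$, the two cases together give, for all
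$p\ge0$,
$$
\|g^{(p)}\|\le\sum_{n\ge1}2(\theta eE)^n\,(eW/r_*)^p\,p!\,m_p
=2\,(eW/r_*)^p\,p!\,m_p .
$$
So, for small $\eta$, the map $h$ is a random $\E_m$ deformation and
Lemma~\ref{lem:haus} applies.

For $u\in V_n$ we have $\sigma_n\le r_*u/(W\sqrt n)$. By Lemmas
\ref{lem:block}(c) and \ref{lem:haus}, changing $\zeta_{n,u}$ alone moves
$h(\C)$ by at least $2\eps_{n,u}$ in Hausdorff distance, where
$$
\eps_{n,u}:=\eta\,\theta^nm_nu^n/8 .
$$
For $u=4^{-i}s_n$, \eqref{eq:nu} gives
$b_{n,u}\ge cn^2u^{-D}\ge cn^24^{iD}$. Hence Lemma \ref{lem:count} applies.
Almost surely, for all but finitely many pairs $(n,u)$,
\begin{equation}\label{eq:pairs}
\Delta(h(\C),\eps_{n,u})\ge cn^2u^{-D}.
\end{equation}

It remains to compare this with $\Phi_{m,D}$. List the pairs by increasing
$n$ and, for fixed $n$, by decreasing $u$. The successor of $(n,u)$ is
either $(n,u/4)$ or $(n+1,s_{n+1})$. In the second case
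$u/4<s_{n+1}\le u$ and $m_{n+1}s_{n+1}^{n+1}=m_ns_{n+1}^n$. So the numbers
$\eps_{n,u}$ decrease to $0$ along the list, and the term following
$\eps_{n,u}$ is at least $\theta4^{-n}\eps_{n,u}$.

Given a small $\eps$, let $(n,u)$ be the last pair with
$\eps_{n,u}\ge\eps$. Then
$$
\eps>\theta4^{-n}\eps_{n,u}\ge m_n(c_1u)^n,\qquad c_1=\eta\theta^2/32 .
$$
By \eqref{eq:pairs} and monotonicity,
$$
\Phi_{m,D}(\eps)\le n^2(m_n/\eps)^{D/n}\le c_1^{-D}n^2u^{-D}
\le C\,\Delta(h(\C),\eps).
$$
The upper bound, applied to $h(\C)$, gives the reverse inequality. \qed

\subsection{Proof of Theorem \ref{thm:dim}}

The bound \eqref{eq:upd} is Lemma \ref{lem:code} with $Q=0$. It also bounds
the complexity of every deformation of $\C$, because
$S(h(\C),r)\asymp S(\C,r)$.

For the lower bound, (G1) is no longer available. We use instead a volume
count, which finds holes of size about $r^k$ near most pieces of size $r$.
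Put $r_j=4^{-j}$ and $a_j=\eta\,t_jr_j^k$, where $t_j=1$ if $k$ is not an
integer and $t_j=j^{-2}$ otherwise.

Let $X_j$ be a maximal $6r_j$-separated subset of $\C$, so that
$\#X_j\asymp N(\C,r_j)=r_j^{-D+o(1)}$. The volume of $\C^{a_j}$ is at most
$CN(\C,a_j)a_j^d$. Hence the number of $x\in X_j$ with
$B(x,r_j)\subset\C^{a_j}$ is at most
$$
CN(\C,a_j)(a_j/r_j)^d=r_j^{-D+(k-1)(d-D)+o(1)} .
$$
Since $(k-1)(d-D)>0$, this is at most $\#X_j/2$ for all $j\ge j_0$, if
$j_0$ is large. We also require that $r_{j_0}$ be smaller than the distance
from $\C$ to $\partial A$.

Let $j\ge j_0$. For each remaining $x\in X_j$, continuity gives a point
$z\in B(x,r_j)$ with $d(z,\C)=a_j$. Choose $y\in\C$ with $|z-y|=a_j$, and
write $z=z_{j,y}$. As $|y-x|<2r_j$, these points $y$ form a
$2r_j$-separated set $Y_j$, and $\#Y_j\asymp N(\C,r_j)$.

Fix a smooth function $\psi:\R^d\to[0,1]$, supported in the open unit ball,
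with $\psi(0)=1$. Index the bits of $\xi$ by the pairs $(j,y)$ and set
$$
g_j(x)=\sum_{y\in Y_j}\xi_{j,y}\,\psi\Big(\frac{x-y}{r_j}\Big)(z_{j,y}-y),
\qquad h=\id+\sum_{j\ge j_0}g_j .
$$
The terms of $g_j$ have disjoint supports. Its derivatives of order $p$ are
therefore bounded by $C_p\,\eta\,t_jr_j^{k-p}$, with $C_p$ independent of
$\eta$. It follows that $h-\id$ has $C^k$ norm at most $C\eta$: we argue as
in \eqref{eq:lacunary} if $k$ is not an integer, and use $\sum t_j<\infty$
otherwise. Take $\eta$ small, with $\Lip(h-\id)\le1/10$. Then $h$ is a
diffeomorphism of $\R^d$ equal to the identity outside $A$, and it defines
a random $C^k$ deformation of $\C$.

Let $\xi\ne\xi'$, and let $j$ be the first level at which they differ. We
may assume that $\xi_{j,y}=0$ and $\xi'_{j,y}=1$ for some $y\in Y_j$. With
$z=z_{j,y}$ we have
\begin{align*}
|h_{\xi'}(y)-h_\xi(y)-(z-y)|&\le\sum_{i>j}a_i\le a_j/3,\\
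|h_\xi(z)-h_\xi(y)-(z-y)|&\le a_j/10,\\
d\big(h_\xi(z),h_\xi(\C)\big)&\ge9a_j/10 .
\end{align*}
Thus $h_{\xi'}(y)$ is at distance at least $2a_j/5$ from $h_\xi(\C)$.

We apply Lemma \ref{lem:count} with $\eps_J=a_J/5$, taking as positions all
the bits of levels $j_0,\dots,J$. Their number $b_J$ satisfies
$b_J>J-j_0$, which gives the required summability, and
$b_J\asymp S(\C,r_J)$. So, almost surely, for all large $J$,
$$
\Delta(h(\C),\eps)\ge c\,S(\C,r_J)\qquad(\eps_{J+1}<\eps\le\eps_J).
$$
In this range $r_J=\eps^{1/k+o(1)}$, and $r_J\asymp\eps^{1/k}$ if $k$ is
not an integer. Together with the upper bound, this proves both assertions.
\qed

\end{document}
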